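# Maximum probability shortest path problem with dependent resources: which marginals allow an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum probability shortest path problem asks for a path of bounded cost in an acyclic digraph that maximizes the probability of meeting $K$ random resource constraints jointly. We study it for fixed $K$, with no independence assumption. We call a class of nonnegative marginal laws *regular* if the lower envelope of its Lorenz curves is positive on $(0,1)$ and tends to 1 at 1. The laws with a log-concave density on $[0,\infty)$ form such a class, as do the multiples of any one positive law with finite mean. For regular marginals and an arbitrary joint law we give a polynomial-time approximation scheme, deterministic for a list of scenarios and randomized for a sampled law. It respects the cost bound exactly, enlarges the resource limits by a factor $1+\varepsilon$, and loses at most $\eta$ in probability. Conversely, under the exponential time hypothesis, a decidable class of finitely supported marginals admits such a scheme on scenario lists only if it is regular. We also obtain a scheme for jointly normal consumptions with arbitrary correlations, when the coefficients of variation are bounded and an optimal path meets the limits in expectation.

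*Keywords:* Stochastic programming; Resource constrained shortest path; Joint chance constraints; Dependent random variables; Approximation scheme

## 1. Introduction

The resource constrained shortest path problem (RCSP for short) is a basic model of routing under side constraints. It is NP-hard for a single resource, but its approximability is well understood when the number of resources is fixed. Warburton [21] and Hassin [9] gave fully polynomial approximation schemes, and Ashvinkumar [1] recently reached near-linear time for one resource.

When consumptions are random, one looks for a path that stays within all limits with the largest probability. Nikolova et al. [17] treated one resource with independent normal arcs. Cheng and Lisser [5] introduced the version with a cost bound and several joint constraints (SRCSP hereafter). They solved it by branch-and-bound for mutually independent normal resources, and left dependent random variables for future work.

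The closest earlier results to ours are those of Li and Deshpande [12] and Li and Yuan [13]. They gave approximation schemes for general distributions, with a small enlargement of the limits and a small additive loss in probability. Both rely on independence between arcs.

In applications, congestion and weather act on many arcs at once, and the joint law is often represented by scenarios [22]. Sample approximation [14] then leads to an integer program. The number of scenarios is not fixed, so the schemes for RCSP do not apply. Paths evaluated over many scenarios have been studied for the worst case [2,10] and for $\ell_p$ norms [15], with ratios that grow with the instance. We know of no earlier approximation scheme for the probability objective under unrestricted dependence.

In this paper we show that, when the dependence is arbitrary, approximability is decided by the shape of the marginals. Throughout, the graph is acyclic, $K$ is fixed, and approximation has the meaning given in the abstract.

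- SRCSP has an approximation scheme for regular marginals and any dependence between arcs and resources (Theorems 5.2 and 5.3). Theorem 5.2 also contains the case of independent arcs with arbitrary finitely supported nonnegative laws.
- Under the exponential time hypothesis (ETH), regularity is also necessary, for every decidable class of finitely supported marginals (Theorem 6.3).
- The normal model of [5] has a scheme for arbitrary correlations, under the standing assumption of [5] and a bound on the coefficients of variation (Theorem 4.1).

The main tool is a short list of feasible paths that covers all feasible paths of bounded weight in a Hilbert norm. We build it by solving an auxiliary maximum probability problem, in which a path is judged by a small random sample of its own arcs.

Several ingredients are borrowed. The sampling is Maurey's empirical method [19], used algorithmically by Barman [3]. The martingale analysis of sampling under adaptive choices is in the spirit of [4], and rounding monotone value functions is standard [8]. The separation of heavy and light arcs and the use of Poisson approximation follow [13].

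Section 2 formulates the problem and Section 3 constructs the list. Sections 4 and 5 give the schemes, Section 6 gives the lower bounds, and Section 7 concludes.

## 2. SRCSP formulation

Let $G=(V,A)$ be an acyclic digraph with $m\ge2$ arcs, in which every node lies on a path from the source $s$ to the sink $t$. Arc $a$ has a rational cost $c_a$ of either sign and a random consumption vector $\xi_a=(\xi_{1a},\dots,\xi_{Ka})$. For any quantity $f_a$ attached to arcs, we write $f(P)=\sum_{a\in P}f_a$.

An $s$–$t$ path is *feasible* if $c(P)\le C$, and we assume that one exists. Given limits $d_1,\dots,d_K>0$, put

$$p_\varepsilon(P)=\mathbf{Pr}\{\xi_k(P)\le(1+\varepsilon)d_k,\ k=1,\dots,K\}.$$

The problem is

$$\text{(SRCSP)}\qquad p^*=\max\{p_0(P): P\text{ feasible}\}.$$

For rational $\varepsilon,\eta\in(0,\frac12]$, an *$(\varepsilon,\eta)$-solution* is a feasible path with $p_\varepsilon(P)\ge p^*-\eta$. An *approximation scheme* provides, for each fixed pair $(\varepsilon,\eta)$, a polynomial-time algorithm that finds one. Taking $\varepsilon=0$ is NP-hard already for deterministic consumptions.

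A small instance shows the effect of dependence. Take $d_1=4$ and a path of two arcs, each consuming 1 or 3 with equal probability. The path succeeds with probability $\frac12$ if the two consumptions are equal, $\frac34$ if they are independent, and 1 if they always differ.

**Input.** A *scenario instance* lists finitely many scenarios $\omega\in\Omega$ with their probabilities. For each scenario and arc it gives a finitely supported law on $\mathbb R_+^K$. Conditionally on $\omega$, the vectors $\xi_a$ are independent and have these laws. All data are rational.

With one scenario, this is the model of independent arcs. If all conditional laws are point masses, we call the instance *pure*. A pure instance describes an arbitrary finitely supported joint law.

**Regularity.** Let $X\ge0$ have quantile function $Q_X$ and finite positive mean. Its Lorenz curve is

$$L_X(u)=\frac1{\mathbf EX}\int_0^uQ_X(v)\,dv .$$

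For $X=0$ we put $L_X(u)=u$. A nondecreasing function $L$ on $(0,1)$ is *admissible* if it is positive and $L(u)\to1$ as $u\to1$. We say that $X$ is *$L$-regular* if $L_X\ge L$. In that case, for every event $U$,

$$\mathbf{Pr}(U)\ge u\quad\Longrightarrow\quad \mathbf E[X1_U]\ge L(u)\,\mathbf EX. \tag{1}$$

A class $\mathcal F$ of laws is *regular* if $\inf_{F\in\mathcal F}L_F$ is admissible.

Lorenz curves do not depend on scale. Hence the multiples of any one law on $(0,\infty)$ with finite mean form a regular class, even if the variance is infinite.

Moreover, if $Q_{X'}=\phi Q_X$ with $\phi$ positive and nonincreasing, then $L_{X'}\ge L_X$, because the factor $\phi$ shifts normalized mass to the left. This has two consequences:

- Truncation from above preserves $L$-regularity.
- The laws with a log-concave density on $[0,\infty)$ form a regular class. Indeed, $-\ln\mathbf{Pr}\{X>x\}$ is then convex and vanishes at 0. So the ratio of $Q_X$ to the exponential quantile function is nonincreasing.

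**Assumption A($L$).** Each random variable

$$Y_{ka}=\mathbf E\big[\min\{\xi_{ka}/d_k,\,2\}\mid\omega\big]$$

is $L$-regular.

This holds for pure instances with $L$-regular marginals, whatever the dependence. It holds with $L(u)=u$ for independent arcs, whatever the marginals. It also allows mixed models, such as rare incidents whose probabilities are dependent $L$-regular random variables.

## 3. Covering the feasible paths

In this section each arc carries a vector $b_a$ in a real Hilbert space. The input is the rational Gram matrix of these vectors.

**Theorem 3.1.** *Let $0<\gamma\le D$ be rational. In time $m^{O(D^2/\gamma^2)}$ times a polynomial in the input size, one can deterministically compute a list of feasible paths with the following property. For every feasible $P^*$ with $\sum_{a\in P^*}\|b_a\|\le D$, some listed path $P$ satisfies $\|b(P)-b(P^*)\|\le\gamma$.*

**Proof.** Rescale so that $D=1$. Let $N=\lceil400/\gamma^2\rceil$ and $R=16N$. Put

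$$\ell_a=\frac{\lfloor m\|b_a\|\rfloor+1}{m},\qquad q_a=\min\{1,N\ell_a\},\qquad \hat b(S)=\sum_{a\in S}\frac{b_a}{q_a}\quad(S\subseteq A).$$

A *sample* of a path contains each of its arcs $a$ independently with probability $q_a$. The contribution of $a$ to $\hat b(S)$ then has mean $b_a$ and variance

$$(1/q_a-1)\|b_a\|^2\le q_a/N^2. \tag{2}$$

To see (2), note that the left side is zero if $q_a=1$. Otherwise it is at most $\ell_a^2/q_a=q_a/N^2$.

For every set $S_0$ of at most $R$ arcs we run the following procedure. A set $S$ is *accepted* if $|S|\le R$ and $\|\hat b(S)-\hat b(S_0)\|^2\le64/N$.

**Algorithm 1** (*Sampling Procedure*).

- *Initialization:* For a node $u$, a set $S$ and a remaining budget $B\in\mathbb R$, put $W(u,S,B)=0$ if $|S|>R$. Put $W(t,S,B)=1$ if $S$ is accepted and $B\ge0$, and $W(t,S,B)=0$ otherwise.
- *Update:* For $u\ne t$ in reverse topological order and $|S|\le R$, let $W(u,S,B)$ be the value
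$$\max_{a=(u,v)}\big[(1-q_a)W(v,S,B-c_a)+q_aW(v,S\cup\{a\},B-c_a)\big] \tag{3}$$
rounded down to a multiple of $1/(4m)$.
- *Extraction:* If $W(s,\emptyset,C)<\frac12$, return nothing. Otherwise start at $s$ with $P=S=\emptyset$. For a partial path $P$ ending at $u$, define
$$\Psi(P,S)=W(u,S,C-c(P))-\frac{N^2\|\hat b(S)-b(P)\|^2-|S|}{4(R+1)}.$$
Append to $P$ an arc $a$ attaining (3) for $B=C-c(P)$. Then keep $S$ or replace it by $S\cup\{a\}$, whichever gives the larger $\Psi$. Repeat until $t$ is reached, and return $P$.

*Running time.* By induction, $W(u,S,\cdot)$ is a nondecreasing step function with at most $4m$ jumps, each located at the cost of some $u$–$t$ path. We store it by its jumps, so each update takes polynomial time. There are at most $(m+1)^{2R}$ pairs $(S_0,S)$, which gives the stated bound.

*A path is returned for a suitable $S_0$.* Let $S$ be a sample of $P^*$. Since $\ell(P^*)\le2$, we have $\mathbf E|S|\le2N$. By (2), $\mathbf E\|\hat b(S)-b(P^*)\|^2\le2/N$. Markov's inequality shows that, with probability at least $\frac34$,

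$$|S|\le R\qquad\text{and}\qquad\|\hat b(S)-b(P^*)\|\le4/\sqrt N. \tag{4}$$

Take for $S_0$ any set satisfying (4). Then every set satisfying (4) is accepted. Now use the arcs of $P^*$ in (3), by backward induction along $P^*$. Each of the at most $m$ roundings loses at most $1/(4m)$, so

$$W(s,\emptyset,C)\ge\tfrac34-\tfrac14=\tfrac12 .$$

*The returned path is feasible and close to $P^*$.* We claim that $\Psi\ge\frac12$, $W>0$ and $|S|\le R$ throughout any extraction. This holds at the start.

Consider a step with arc $a$, which is not in $S$ because $G$ is acyclic. Suppose for the moment that $a$ is added to $S$ at random, with probability $q_a$. By (3), the expected new value of $W$ is at least the old one. The vector $\hat b(S)-b(P)$ receives an increment of mean zero. By (2), $N^2\|\hat b(S)-b(P)\|^2$ therefore grows by at most $q_a$ in expectation, while $|S|$ grows by exactly $q_a$ in expectation.

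Hence the better of the two outcomes has $\Psi\ge\frac12$. Its set has at most $R+1$ elements, so $W\ge\frac12-\frac14>0$. This in turn forces $|S|\le R$, and the claim follows.

At $t$ we thus have $W=1$, so $P$ is feasible and $S$ is accepted. The inequality $\Psi\ge\frac12$ gives

$$N^2\|\hat b(S)-b(P)\|^2\le R+2(R+1)\le64N .$$

For the set $S_0$ chosen above, we conclude that

$$\|b(P)-b(P^*)\|\le\frac{8+8+4}{\sqrt N}\le\gamma .\qquad\square$$

## 4. SRCSP with bounded coefficients of variation

We first treat the model of [5] with its independence assumption removed. Let $\mu_{ka}\ge0$ and $\sigma_{ka}$ be the mean and standard deviation of $\xi_{ka}$. We assume $\sigma_{ka}\le\kappa\mu_{ka}$ for all $k$ and $a$; the test instances of [5] satisfy this with $\kappa=\frac14$. As in [5], we also assume that some optimal path $P^*$ has $\mu_k(P^*)\le d_k$ for all $k$.

**Theorem 4.1.** *Under these two assumptions, and for fixed $K,\kappa,\varepsilon,\eta$, an $(\varepsilon,\eta)$-solution can be computed in time $m^{O(N)}$ times a polynomial in the input size, where*

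*(i) $N=K^2(1+\kappa)^2\varepsilon^{-2}\ln(2K/\eta)$ if the $Km$ consumptions are jointly normal, with a rational mean and covariance matrix;*

*(ii) $N=K^2(1+\kappa)^2\varepsilon^{-2}\eta^{-1}$ for a pure scenario instance.*

**Proof.** Regard $b_a=(\xi_{ka}/d_k)_{k\le K}$ as a square-integrable random vector. The Gram matrix is determined by the means and covariances. Moreover,

$$\sum_{a\in P^*}\|b_a\|\le(1+\kappa)\sum_k\frac{\mu_k(P^*)}{d_k}\le K(1+\kappa).$$

Theorem 3.1 lists a feasible $P$ for which $\Delta=b(P)-b(P^*)$ satisfies $\sum_k\mathbf E\Delta_k^2\le\gamma^2$. Clearly

$$p_\varepsilon(P)\ge p^*-\sum_k\mathbf{Pr}\{\Delta_k>\varepsilon\}.$$

In case (ii), choose $\gamma^2\le\varepsilon^2\eta/2$. The sum is then at most $\eta/2$ by Markov's inequality.

In case (i), choose $\gamma^2\le\varepsilon^2/(8\ln(2K/\eta))$. Each $\Delta_k$ is normal, with mean at most $\gamma\le\varepsilon/2$ and standard deviation at most $\gamma$. The sum is at most $K\exp(-\varepsilon^2/(8\gamma^2))\le\eta/2$.

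In both cases we take a rational $\gamma$ within a factor 2 of the largest allowed value. Finally, we evaluate $p_\varepsilon$ to within $\eta/4$ on every listed path and return the best. This requires a finite sum in case (ii), and a numerical integration in the fixed dimension $K$ in case (i). $\square$

## 5. SRCSP with regular consumptions

We now drop both assumptions of Section 4 and consider scenario instances. Rescale so that $d_k=1$, and replace $\xi_{ka}$ by $\min\{\xi_{ka},2\}$. Since consumptions are nonnegative, this changes neither $p_0$ nor $p_\varepsilon$. For an integer $T\ge2$, define

$$Y_a=\sum_kY_{ka},\qquad w_a=\mathbf EY_a,\qquad r_a=\mathbf E\big[Y_a1_{\{Y_a>Tw_a\}}\big].$$

The following statement makes no assumption on the instance.

**Proposition 5.1.** *Fix $K,\varepsilon,\eta$ and an integer $\Lambda\ge1$. Put*

$$\tau=1\big/\big\lceil64\Lambda/(\varepsilon^2\eta)\big\rceil,\qquad\zeta=\eta\tau/16 .$$

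*For each fixed $T$, a deterministic polynomial-time algorithm returns a feasible path $\bar P$ such that $p_\varepsilon(\bar P)\ge p_0(P^*)-\eta$ for every feasible $P^*$ with $w(P^*)\le\Lambda$ and $r(P^*)\le\zeta$.*

**Proof.** Call a path *moderate* if $w(P)\le2\Lambda$ and $r(P)\le2\zeta$. The proof has three steps.

*Step 1: rounding the laws.* Round each $\xi_{ka}$ to an adjacent multiple $\xi'_{ka}$ of $\tau$, without bias and with independent coins. Given $\omega$, the vectors $\xi'_a$ remain independent. Rounding a value $x$ has variance at most $\tau x$, so

$$\mathbf E\sum_k\big(\xi'_k(P)-\xi_k(P)\big)^2\le\tau w(P).$$

For a moderate path, some coordinate moves by more than $\varepsilon/2$ with probability at most $8\tau\Lambda/\varepsilon^2\le\eta/8$. Let

$$p'(P)=\mathbf{Pr}\{\xi'_k(P)\le1+\varepsilon/2,\ k=1,\dots,K\}.$$

Then every moderate path satisfies

$$p_0(P)-\eta/8\le p'(P)\le p_\varepsilon(P)+\eta/8. \tag{5}$$

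The number $p'(P)$ is computable exactly in polynomial time, by convolution on the grid in each scenario.

*Step 2: Poisson approximation.* Let $\Gamma$ be the set of nonzero points of $\tau\mathbb Z^K\cap[0,2]^K$, and let $\delta=\eta\tau^2/(16\Lambda T^2)$. An arc is *heavy* if $w_a>\delta$, and *light* otherwise.

Define $\nu_a(\omega)\in\mathbb R^\Gamma$ as follows. If $a$ is light and $Y_a(\omega)\le Tw_a$, its entries are $\mathbf{Pr}\{\xi'_a=y\mid\omega\}$ for $y\in\Gamma$. In all other cases it is zero. Markov's inequality gives $\mathbf{Pr}\{\xi'_a\ne0\mid\omega\}\le Y_a(\omega)/\tau$, and hence

$$\|\nu_a(\omega)\|_1\le Tw_a/\tau. \tag{6}$$

Given $\omega$, let the variables $N_y$, $y\in\Gamma$, be Poisson with means $\sum_{a\in P}\nu_a(\omega)_y$, independent of each other and of the heavy arcs. Put

$$Z(P)=\sum_{a\in P\text{ heavy}}\xi'_a+\sum_{y\in\Gamma}N_y\,y .$$

We pass from $\xi'(P)$ to $Z(P)$ in two moves. First, set each light $\xi'_a$ to zero in the scenarios where $Y_a>Tw_a$. This changes the sum with probability at most $r(P)/\tau$.

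Each light arc now makes a Bernoulli number of jumps, with mean $\lambda=\|\nu_a(\omega)\|_1$. Second, replace this number by a Poisson number with the same mean, keeping the law of a jump. This costs at most $\lambda^2$ in total variation [11]. By (6), a moderate path therefore satisfies

$$d_{TV}\big(\xi'(P),Z(P)\big)\le\frac{2\zeta}{\tau}+\frac{2\Lambda T^2\delta}{\tau^2}=\frac\eta4. \tag{7}$$

Poisson laws with means $\lambda$ and $\lambda'$ are at distance at most $|\lambda-\lambda'|$. So two paths with the same heavy arcs satisfy

$$d_{TV}\big(Z(P),Z(P^*)\big)\le\mathbf E\|\nu(P)-\nu(P^*)\|_1. \tag{8}$$

*Step 3: covering.* In the Hilbert space $\mathbb R^A\oplus\mathbb R\oplus\mathbb R\oplus L^2(\Omega;\mathbb R^\Gamma)$, put

$$b_a=(e_a,0,0,0)\ \text{ for heavy }a,\qquad b_a=(0,w_a,r_a,\nu_a)\ \text{ for light }a,$$

where $e_a$ is the unit vector of $a$. The Gram matrix is rational and computable in polynomial time.

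We have $\|b_a\|\le w_a/\delta$ for all arcs. For heavy arcs this is immediate. For light arcs, (6) gives $\|b_a\|\le3Tw_a/\tau\le w_a/\delta$.

Apply Theorem 3.1 with the constants $D=\Lambda/\delta$ and $\gamma=\zeta/|\Gamma|$. Let $\bar P$ maximize $p'$ among the moderate listed paths. If there is none, return any feasible path.

Given $P^*$ as in the statement, the list contains a path $P$ with $\|b(P)-b(P^*)\|\le\gamma$. Since $\gamma<1$, the two paths have the same heavy arcs. The second and third coordinates then show that $P$ is moderate. By the Cauchy–Schwarz inequality, the right side of (8) is at most $\gamma\sqrt{|\Gamma|}\le\eta/4$.

Using (7) for both paths, we get $p'(\bar P)\ge p'(P)\ge p'(P^*)-3\eta/4$. Two applications of (5) finish the proof. $\square$

### 5.1. Listed scenarios

**Theorem 5.2.** *For every fixed $K$ and every admissible $L$, SRCSP has a deterministic approximation scheme on the scenario instances satisfying A($L$).*

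**Proof.** Let $P^*$ be optimal. If $p^*<\eta$, every feasible path is a solution, so assume $p^*\ge\eta$. We verify the two conditions of Proposition 5.1.

The variables $X_a=\sum_k\xi_{ka}/(2K)$ lie in $[0,1]$, and success of $P^*$ implies $X(P^*)\le\frac12$. On $[0,1]$ we have $e^{-x}\le1-x/2$. Conditional independence then gives

$$\mathbf{Pr}\{P^*\text{ succeeds}\mid\omega\}\le e^{1/2}\prod_{a\in P^*}\mathbf E[e^{-X_a}\mid\omega]\le\exp\Big(\frac12-\frac{Y(P^*)}{4K}\Big).$$

Let $U$ be the event that this conditional probability is at least $\eta/2$. Then $\mathbf{Pr}(U)\ge\eta/2$, and $Y(P^*)\le4K\ln(4/\eta)$ on $U$. Summing (1) over all resources and all arcs of $P^*$, we obtain

$$w(P^*)\le\Lambda:=\left\lceil\frac{4K\ln(4/\eta)}{L(\eta/2)}\right\rceil. \tag{9}$$

Next, for any real $x>1$, the event $\{Y_a\le xw_a\}$ has probability at least $1-1/x$. Summing (1) over the resources yields

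$$\mathbf E\big[Y_a1_{\{Y_a>xw_a\}}\big]\le\big(1-L(1-1/x)\big)w_a. \tag{10}$$

The number $\zeta$ does not depend on $T$, and $L(u)\to1$ as $u\to1$. So a large enough constant $T$ gives $r(P^*)\le\zeta$, and Proposition 5.1 applies. $\square$

Since costs may be negative, the theorem also covers the $K$-dimensional knapsack problem with dependent sizes and a required profit. Each item is represented by two parallel arcs: one with the item's sizes and minus its profit as cost, and one with zero data.

### 5.2. Sampled scenarios

Suppose now that $\omega$ has an arbitrary, possibly continuous, law that is available only through independent draws. A draw reveals the conditional laws of the arcs. In the pure case it is simply one joint realization of all consumptions.

**Theorem 5.3.** *Fix $K,\varepsilon,\eta$ and an admissible $L$, and assume A($L$). Then $O(m/\eta^2)$ draws and polynomially many arithmetic operations on the drawn data yield an $(\varepsilon,3\eta)$-solution with probability at least $\frac23$.*

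**Proof.** Assume $p^*\ge\eta$, and take $P^*$ and $\Lambda$ as in (9). Draw $M=O(m/\eta^2)$ scenarios, and mark the quantities of the empirical instance with a hat.

There are at most $2^m$ paths. By Hoeffding's inequality, with probability at least $0.95$ all the values $\hat p_0(P)$ and $\hat p_\varepsilon(P)$ are within $\eta$ of the true ones.

By (1), a median of $Y_a$ is at least $L(\frac12)w_a$. With probability at least $1-me^{-M/8}\ge0.95$, every $Y_a$ reaches its median in at least a quarter of the draws. Then $\hat w_a\ge\lambda w_a$ for all $a$, where $\lambda=L(\frac12)/4$. In that case $\hat r(P^*)$ is at most the empirical mean of

$$\sum_{a\in P^*}Y_a1_{\{Y_a>\lambda Tw_a\}}. \tag{11}$$

Let $\zeta$ be the constant of Proposition 5.1 for the bound $10\Lambda$. By (10), we can fix $T$ so that (11) has expectation at most $\zeta/10$. By Markov's inequality, its empirical mean is at most $\zeta$ with probability at least $0.9$. Likewise, $\hat w(P^*)\le10\Lambda$ with probability at least $0.9$.

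All four events hold together with probability at least $0.7$. Proposition 5.1, applied to the empirical instance, then returns an $(\varepsilon,3\eta)$-solution. $\square$

## 6. SRCSP with irregular marginals

We now prove the converse of Theorem 5.2. We use the following result of Guruswami, Lin, Ren, Sun and Wu. A binary constraint satisfaction problem (CSP) consists of a graph, an alphabet $\Sigma$, and a set of allowed label pairs for each edge.

**Theorem ([7]).** *Assume ETH. There is a constant $\alpha_0>0$ with the following property. No algorithm running in time $f(n)|\Sigma|^{O(1)}$, with $f$ computable, distinguishes a satisfiable binary CSP on $n$ vertices from one in which every labeling violates at least a fraction $\alpha_0$ of the edges.*

We first restate this as a packing problem. A *packing instance* has a finite set $\Omega_0$ with the uniform probability, and $J\ge2$ *slots* partitioned into *stages*. Each stage has a nonempty list of *options*. An option assigns to each slot of its stage a subset of $\Omega_0$ of probability $1/J$.

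A *selection* picks one option per stage, and hence $J$ sets. It is *exact* if these sets partition $\Omega_0$. Its *overlap* is the probability of the set of points covered at least twice.

**Lemma 6.1.** *Assume ETH, and let $\alpha=\alpha_0/8$. No algorithm running in time $f(J)$ times a polynomial, with $f$ computable, distinguishes packing instances having an exact selection from those in which every selection has overlap at least $\alpha$. This remains true when $J$ is required to exceed any given constant.*

**Proof.** Take a CSP with no isolated vertex, in which every edge allows some pair. Embed $\Sigma$ in $\mathbb F_2^b$ with $2^b\le2|\Sigma|$. Let $I$ be the set of incidences $(e,v)$ of an edge and one of its ends, and put

$$\Omega_0=I\times\mathbb F_2^b\times\mathbb F_2 .$$

There is one stage for each vertex and each edge. The incidence $i=(e,v)$ has one slot in the stage of $v$ and one in the stage of $e$. Thus $J=2|I|$, which is bounded by a function of $n$.

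An option of $v$ is a label $\sigma$. It gives its slot for $i$ the set $\{(i,z,\beta):\langle z,\sigma\rangle=\beta\}$.

An option of $e$ is an allowed pair. If this pair labels $v$ by $\sigma'$, the option gives its slot for $i$ the set $\{(i,z,\beta):\langle z,\sigma'\rangle\ne\beta\}$.

All these sets have probability $1/J$. If $\sigma=\sigma'$, the two sets partition the points with first coordinate $i$. Otherwise they share a quarter of those points. A satisfying labeling therefore gives an exact selection.

In any selection, an edge violated by the vertex options has a disagreement at one of its two incidences. So if a fraction $\alpha_0$ of the edges is violated, the overlap is at least $\alpha_0/8$. Finally, repeating every edge a constant number of times makes $J$ as large as required. $\square$

The next lemma realizes a packing instance with prescribed marginals. It uses cyclic shifts to obtain constant sums, a device known from complete mixability [20].

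Let $F$ be a finitely supported law on $\mathbb R_+$ with rational data and positive mean. Let $\rho\in(0,1]$ be rational with $L_F(\rho)>0$. Denote by $\bar x_0$ and $\bar x_1$ the averages of $Q_F$ over $(0,\rho-\rho/J)$ and over $(\rho-\rho/J,\rho)$. Put

$$g=\frac{\bar x_1-\bar x_0}{\bar x_1+(J-1)\bar x_0},\qquad \theta=1-\frac{L_F(\rho-\rho/J)}{L_F(\rho)}=\frac{\bar x_1}{\bar x_1+(J-1)\bar x_0}.$$

Since $\bar x_0\le\bar x_1$, we have $g\ge\theta-1/J$.

**Lemma 6.2.** *From a packing instance one can construct a pure instance with one resource, zero costs and all marginals equal to $F$, such that:*

*(a) if there is an exact selection, then $p^*\ge\rho$;*

*(b) if every selection has overlap at least some number $\alpha>0$, then $p_\varepsilon(P)\le\rho(1-\alpha)$ for all paths $P$ and all $\varepsilon<g$.*

*The construction takes polynomial time, up to a factor computable from $F$, $\rho$ and $J$.*

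**Proof.** Write $F$ as the uniform law on a list $x_1\le\dots\le x_R$, with $\rho R/J$ an integer. Split the list into a *low*, a *middle* and a *high* block, of sizes $\rho R(1-1/J)$, $\rho R/J$ and $(1-\rho)R$. The first two have averages $\bar x_0$ and $\bar x_1$. The third, if nonempty, has average at least $\bar x_1$. Let $H\ge2$ be a common multiple of the nonzero block sizes.

Place the stages in series. Each option is a separate branch through its stage, made of one chain of $H$ arcs for each slot of the stage. Paths correspond to selections, and every path has $J$ chains.

A scenario is a pair $(\omega,h)$ with independent components. The shift $h$ is uniform on $\{1,\dots,H\}$. With probability $\rho$ the point $\omega$ is uniform on $\Omega_0$, and otherwise $\omega=*$.

A chain uses the high block if $\omega=*$, the middle block if $\omega$ lies in its set, and the low block otherwise. Its $i$-th arc consumes the entry of that block with index $i+h$ modulo the block size. Each block is used with probability proportional to its size, so every arc has law $F$. Every chain consumes exactly $H$ times the average of its block.

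Put $C=0$ and $d_1=H(\bar x_1+(J-1)\bar x_0)$. A path consumes exactly $d_1$ when $\omega$ is covered once, which proves (a).

If $\omega$ is covered at least twice, or if $\omega=*$, the path consumes at least

$$d_1+H(\bar x_1-\bar x_0)=(1+g)d_1 .$$

This proves (b). $\square$

**Theorem 6.3.** *Assume ETH and fix $K\ge1$. Let $\mathcal F$ be a nonempty decidable class of finitely supported laws on $\mathbb R_+$ with rational data. Consider SRCSP on the pure instances whose marginals lie in $\mathcal F$.*

*(i) There is an approximation scheme if and only if $\mathcal F$ is regular.*

*(ii) If $\mathcal F$ contains a nonconstant law, no algorithm finds $(\varepsilon,\eta)$-solutions for all $\varepsilon,\eta$ in time $f(\varepsilon,\eta)$ times a fixed polynomial, with $f$ computable.*

**Proof.** Sufficiency in (i) follows from Theorem 5.2. For the lower bounds we may take $K=1$, since the resource can be duplicated.

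Suppose that $L=\inf_{F\in\mathcal F}L_F$ is not admissible. We claim that there are rational constants $u_0,\theta_0\in(0,1)$ such that, for every $J>2/\theta_0$, some $F\in\mathcal F$ and some rational $\rho\ge u_0$ have $L_F(\rho)>0$ and $\theta\ge\theta_0$.

If $L(u)$ does not tend to 1, choose $\theta_0$ with $\sup_{u<1}L(u)<1-\theta_0$. Then take $\rho=1$ and any $F$ with $L_F(1-1/J)<1-\theta_0$.

Otherwise $L(u_0)=0$ for some rational $u_0\in(0,1)$. Let $\rho_i=(1-1/J)^i$, and let $j$ be the first index with $\rho_j\le u_0$. Choose $F$ with $L_F(u_0)<2^{-j}$. Since $L_F(\rho_0)=1$, some $i<j$ satisfies

$$L_F(\rho_{i+1})<\tfrac12L_F(\rho_i).$$

Then $\rho=\rho_i$ works with $\theta_0=\frac12$. This proves the claim. In both cases $\theta>1/J$, so $F$ is not the zero law.

As $\mathcal F$ is decidable, a suitable pair $(F,\rho)$ can be found by exhaustive search, in time computable from $J$. It has $g\ge\theta_0-1/J>\theta_0/2$.

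Take $\varepsilon=\theta_0/2$ and $\eta=u_0\alpha/2$. These do not depend on $J$. By Lemma 6.2, an $(\varepsilon,\eta)$-solution $P$ has $p_\varepsilon(P)>\rho(1-\alpha)$ if an exact selection exists. It has $p_\varepsilon(P)\le\rho(1-\alpha)$ if all overlaps are at least $\alpha$. Since $p_\varepsilon(P)$ is easy to evaluate, a polynomial algorithm for this one pair $(\varepsilon,\eta)$ contradicts Lemma 6.1.

For (ii), fix a nonconstant $F\in\mathcal F$ and take $\rho=1$. Then $g>0$, and $g$ is computable from $J$. The same argument applies with $\varepsilon=g/2$ and $\eta=\alpha/2$. $\square$

The same construction shows that the dependence on $\varepsilon$ in Theorem 4.1(ii) is best possible. For this we use Gap-ETH [6,16]. It asserts that, for some $\alpha_1,\beta_1>0$, no $O(2^{\beta_1M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\alpha_1M$ clauses. By [18], we may assume that each variable occurs a bounded number of times.

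**Theorem 6.4.** *Under Gap-ETH, there is a constant $\eta>0$ for which the exponent in Theorem 4.1(ii) cannot be replaced by $o(\varepsilon^{-2})$, even when $K=\kappa=1$.*

**Proof.** Fix an even square $J$. Let $I$ be the set of clause–variable incidences of the formula, so that $|I|\le3M$. Split the clauses into $J/2$ groups and the variables into $J/2$ groups, each having $2|I|/J+O(1)$ incidences. Each group is a stage with one slot, and we start from $\Omega_0=I\times\{0,1\}$.

An option of a variable group is an assignment of its variables. Its set contains, for each incidence $i$ of the group, the point $(i,\beta)$, where $\beta$ is the assigned value.

An option of a clause group is an assignment of the variables in its clauses that satisfies those clauses. Its set contains the points $(i,1-\beta)$ instead. If a group has no option, the formula is unsatisfiable.

Add $O(1)$ private points per slot, contained in all sets of that slot, to make all set sizes equal. Each set then has probability $1/J$.

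A satisfying assignment gives an exact selection. In any selection, each clause violated by the variable options gives a doubly covered point. For large $M$, the overlap in the negative case is thus at least $\alpha_1/7$. The instance has size $2^{O(M/J)}$.

Apply Lemma 6.2 with $\rho=1$ and the law that equals $1+\sqrt J$ with probability $1/J$ and 1 otherwise. Its coefficient of variation is at most 1, every path has mean $d_1$, and $g=1/(1+\sqrt J)$.

Take $\varepsilon=1/(3\sqrt J)$ and a constant $\eta<\alpha_1/7$. An exponent $o(\varepsilon^{-2})=o(J)$ would decide the formula in time $O(2^{\beta_1M})$ once $J$ is a large enough constant. $\square$

## 7. Conclusions

We have studied the maximum probability shortest path problem on acyclic graphs with a fixed number of dependent resources. With a small enlargement of the limits and a small loss in probability, it can be solved in polynomial time for every dependence structure, provided that the marginals are regular. Under ETH, this condition is exact for decidable classes of finitely supported marginals. Normal consumptions with arbitrary correlations are covered when their coefficients of variation are bounded and an optimal path meets the limits in expectation.

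The exponents in the running times are large, and Theorems 6.3 and 6.4 show that they must grow with the accuracy. We therefore make no claim of practical efficiency. Two questions remain: to find the best exponent for a given Lorenz envelope, and to decide whether the same dichotomy holds for spanning trees and perfect matchings.
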